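\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Sharp Angle Conditions for Non-Convex Douglas--Rachford]{Sharp Angle
Conditions for the Global Stability of a Non-Convex Douglas--Rachford Iteration}
\author{Claude}
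\date{Autonomous unpublished manuscript}

\begin{abstract}
The Douglas--Rachford iteration for the union of two lines and a third line
converges globally for some angles and cycles for others. Giladi and R\"uffer
gave a sufficient condition for the existence of a global Lyapunov function
and asked for a larger parameter region. When the slopes of the two lines have
the same sign, we determine the region exactly: for
$0<\theta_1<\theta_2\le\pi/2$, all solutions converge if and only if
$\cos\theta_1\cos\theta_2+2\sin\theta_1\cos^2\theta_2/\sin\theta_2<1$, and
otherwise there is an orbit of period two. For slopes of opposite sign we prove
global convergence outside an explicit thin region, in which one of the lines
is within $0.15$ radians of being parallel to the third. One of the two
conditions that define this region has an optimal constant, and the boundary
curve of the other contains infinitely many parameters with periodic orbits.
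Whenever all solutions converge, there is a Lipschitz continuous Lyapunov
function that is comparable to the distance from the feasible set and has the
best possible decay rate.
\end{abstract}

\maketitle

\section{Introduction}

The Douglas--Rachford iteration \cite{DR56,LM79} searches for a common point of
two sets by reflecting in each of them and averaging. Its convergence for
convex sets is classical. For non-convex sets it often performs well, but
global guarantees are scarce; see the survey \cite{LS21}.

For a sphere and a line, local convergence was shown in \cite{BS11}, an
explicit region of convergence was found in \cite{AB13}, and the global problem
was solved in \cite{Ben15} by means of a Lyapunov function. That construction
was extended to graphs of functions in \cite{DT19a}, and \cite{Lin20} uses such
Lyapunov functions to design new algorithms. For finite unions of convex sets,
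local convergence is proved in \cite{BN14} and placed in a general framework in
\cite{DT19b}. The global result \cite[Corollary~4.3]{DT19b} needs a fixed point
common to all pieces of the operator. Cycling for a hyperplane and a two-point
set is analyzed in \cite{BDL19}. For piecewise affine contractions, \cite{GP24}
gives asymptotic periodicity for almost all parameters in certain families, but
does not decide whether periods greater than one occur.

The work closest to this paper is that of Giladi and R\"uffer \cite{GR19}. They
consider a set $A$ consisting of two lines, which cross a line $B$ in distinct
points at angles $\theta_1$ and $\theta_2$. By multiplying powers of the two
local Lyapunov functions, they obtain a global Lyapunov function, and hence
robust $\kl$-stability, provided that one of the angles is $\pi/2$ or
\begin{equation}\label{eq:GR}
 \Big(\log\big((1+\sin\theta_1)(1+\sin\theta_2)\big)\Big)^2
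 <\log(\cos^2\theta_1)\log(\cos^2\theta_2);
\end{equation}
see \cite[Theorem~5.3]{GR19}. They also find periodic orbits numerically for
some other angles, and they pose the enlargement of the region \eqref{eq:GR} as
an open problem. We are not aware of any later improvement of this condition.

Our main contribution is Theorem~\ref{thm:main}. For slopes of the same sign it
solves the problem completely: the only obstruction to global stability is one
explicit orbit of period two. For slopes of opposite sign, let $\alpha\le\beta$
be the acute angles between the two lines and $B$. The theorem gives global
stability, in particular, whenever
\[
 \alpha\ge\min\{\beta^2/\pi,\ 0.15\}\qquad\text{or}\qquad\cos\beta\le\sqrt5-2,
\]
and the constants $1/\pi$ and $\sqrt5-2$ cannot be improved. A thin region of
parameters is not classified. The conclusion is also stronger than in
\cite{GR19}, since we obtain exponential stability with respect to the distance
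from $A\cap B$ alone, at the optimal rate. On the other hand, our Lyapunov
function is defined by a supremum and not by a closed formula.

The proofs follow explicit quantities from one change of the nearest line to
the next. Comparing values at switching times is a standard idea for switched
systems \cite{Bra98}. The work here lies in finding quantities that remain
monotone all the way to the parameters at which periodic orbits appear.

Sections~\ref{sec:notation}--\ref{sec:DR} contain notation, stability concepts
and the definition of the iteration. The results are presented in
Section~\ref{sec:main}. Section~\ref{sec:open} lists what remains open, and
Section~\ref{sec:concl} gives a summary. The technical proofs are in
Appendices~\ref{app:converse}--\ref{app:sharp}.

\section{Notation}\label{sec:notation}

We write $\R_+\coloneqq[0,\infty[$ and $\Z_+\coloneqq\{0,1,2,\dots\}$. The open
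and closed Euclidean balls are $B(\x,r)$ and $B[\x,r]$, and $d(\x,A)$ is the
distance from $\x$ to $A$. Vectors are set in bold, except when $\R^2$ is
identified with $\C$. The real and imaginary parts of $z\in\C$ are then also
written $\xi(z)$ and $\eta(z)$, or simply $\xi$ and $\eta$, and
$\langle z,z'\rangle\coloneqq\re(\bar zz')$. The argument $\arg z$ is taken in
$]-\pi,\pi]$, while $\Arg z$ is taken in $[0,2\pi[$.

\section{Lyapunov Functions and Robust Stability}

Let $T_1,T_2\colon\R^d\to\R^d$ be Lipschitz continuous with constant
$\gamma\in\,]0,1[$, with fixed points $\p_1\ne\p_2$. Let $X_1,X_2$ be closed
sets that cover $\R^d$ and satisfy $\p_1\notin X_2$ and $\p_2\notin X_1$. A
\emph{solution} is a sequence with
\begin{equation}\label{eq:incl}
 \x_{n+1}\in T\x_n\quad(n\in\Z_+),\qquad T\x\coloneqq\{T_j\x\colon\x\in X_j\}.
\end{equation}
We call \eqref{eq:incl} \emph{globally convergent} if every solution converges
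to $\p_1$ or to $\p_2$. A solution does so if and only if it eventually uses
only one of the two maps. All other solutions are called \emph{non-convergent}.

Put $\omega(\x)\coloneqq d(\x,\{\p_1,\p_2\})$. For $\sigma\colon\R^d\to\R_+$,
let $T_\sigma\x$ be the union of the balls $B[\y,\sigma(\y)]$ over
$\y\in T(B[\x,\sigma(\x)])$. In the terminology of \cite{KT05},
\eqref{eq:incl} is \emph{robustly $\kl$-stable with respect to
$(\omega,\omega)$} if there are a continuous $\sigma$, positive outside
$\{\p_1,\p_2\}$, and a function $b$ of class $\kl$ such that all solutions of
$\x_{n+1}\in T_\sigma\x_n$ satisfy $\omega(\x_n)\le b(\omega(\x_0),n)$. We only
need $b(s,n)=C\tilde\gamma^{\,n}s$ with $\tilde\gamma<1$.

General converse Lyapunov theorems for difference inclusions are given in
\cite{KT05}. The next proposition adapts their classical device, a weighted
supremum over solutions, so that nothing is lost in the rate.

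\begin{proposition}\label{prop:converse}
If \eqref{eq:incl} is globally convergent, then there are $C\ge1$ and a
$C$-Lipschitz function $V\colon\R^d\to\R_+$ such that, for all $\x\in\R^d$,
\begin{equation}\label{eq:V}
 \omega(\x)\le V(\x)\le C\omega(\x),\qquad\sup_{\y\in T\x}V(\y)\le\gamma V(\x).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:converse}. Conversely, \eqref{eq:V} clearly
implies global convergence.

\section{The Douglas--Rachford Iteration}\label{sec:DR}

For a non-empty closed set $A\subseteq\R^2$, let $P_A\x$ be the set of points
of $A$ nearest to $\x$, and let $R_A\coloneqq2P_A-I$. The Douglas--Rachford
iteration is
\begin{equation}\label{eq:DR}
 \x_{n+1}\in T_{A,B}\x_n,\qquad T_{A,B}\coloneqq\tfrac12(I+R_BR_A).
\end{equation}
As in \cite{GR19}, $B$ is the horizontal axis and $A=A_1\cup A_2$. The line
$A_j$ has inclination $\theta_j$ and passes through $\p_j$, where
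$\p_1=(-\frac12,0)$, $\p_2=(\frac12,0)$ and
\[
 0<\theta_1\le\pi/2,\qquad\theta_1<\theta_2<\pi.
\]
The map $T_j\coloneqq T_{A_j,B}$ fixes $\p_j$, and its linear part is
$\cos\theta_j$ times the clockwise rotation by $\theta_j$; see
\cite[Section~5]{BBNPW14} or \cite[Proposition~5.1]{GR19}. Hence \eqref{eq:DR}
has the form \eqref{eq:incl} with
\[
 X_j=\{\x\colon d(\x,A_j)=d(\x,A)\},\quad\omega=d(\cdot,A\cap B),\quad
 \gamma=\max_{j=1,2}|\cos\theta_j|.
\]
These choices of $\omega$ and $\gamma$ are kept from now on.

\section{Angle Conditions for Global Stability}\label{sec:main}

\subsection{A Normal Form}

Suppose that neither line is perpendicular to $B$. The iteration commutes with
similarities of the plane. After a translation, a half-turn and a scaling, the
two lines meet at $0\in\C$ and $B=\{\im z=1\}$. Renumber the lines, if
necessary, so that their inclinations, taken in $]-\pi/2,\pi/2[$, are
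$\vartheta_1<\vartheta_2$. Write $c_j,s_j,t_j,k_j$ for the cosine, sine,
tangent and cotangent of $\vartheta_j$, and put
\[
 \mu\coloneqq\frac{\vartheta_1+\vartheta_2}2,\qquad
 \delta\coloneqq\frac{\vartheta_2-\vartheta_1}2,\qquad
 \lambda_j\coloneqq c_je^{-i\vartheta_j}=\frac1{1+it_j}.
\]
Finally, multiply by $e^{-i\mu}$. Then $A_1=e^{-i\delta}\R$ and
$A_2=e^{i\delta}\R$, and the feasible points $p_j=e^{-i\mu}(k_j+i)$ are
\[
 p_1=q_1-ih_1,\quad p_2=q_2+ih_2,\qquad\text{where}\quad
 q_j\coloneqq\frac{\cos\delta}{s_j},\quad h_j\coloneqq\frac{\sin\delta}{s_j}.
\]
The two maps become
\begin{equation}\label{eq:T}
 T_jz=p_j+\lambda_j(z-p_j)=\lambda_jz+ie^{-i\mu}.
\end{equation}
A step $z^+=T_jz$ satisfies $z^+-z=-it_j(z^+-p_j)$, that is,
\begin{equation}\label{eq:step}
 \xi^+-\xi=t_j(\eta^+-\im p_j),\qquad\eta^+-\eta=t_j(q_j-\xi^+).
\end{equation}
Let $Q_1,\dots,Q_4$ be the closed quadrants in the usual order. Then
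$X_2=Q_1\cup Q_3$ and $X_1=Q_2\cup Q_4$. We give each iterate of a solution a
\emph{label} $l$ such that the iterate lies in $Q_l$ and is mapped to its
successor by $T_2$ if $l$ is odd and by $T_1$ if $l$ is even. In this way all
choices on the coordinate axes, where $T_{A,B}$ is multi-valued, are covered.

\subsection{Slopes of the Same Sign}

In this case the behavior is decided by the inequality
\begin{equation}\label{eq:same}
 \cos\theta_1\cos\theta_2+2\cos^2\theta_2\,\frac{\sin\theta_1}{\sin\theta_2}<1.
\end{equation}

\begin{proposition}\label{prop:same}
Let $0<\theta_1<\theta_2<\pi/2$. If \eqref{eq:same} holds, then \eqref{eq:DR}
is globally convergent. Otherwise it has a solution of minimal period two.
\end{proposition}

The proof is in Appendix~\ref{app:same}.

\subsection{Slopes of Opposite Sign}

For $\theta_2>\pi/2$ put
\[
 \alpha\coloneqq\min\{\theta_1,\pi-\theta_2\},\quad
 \beta\coloneqq\max\{\theta_1,\pi-\theta_2\},\quad
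 \tau\coloneqq\arctan\frac{\sin\beta-\sin\alpha}{\cos\alpha},
\]
and consider the two conditions
\begin{align}
 (\cos\alpha)^{\pi+\alpha+\beta+\tau}&<(\cos\tau)^{\alpha},\label{eq:spiral}\\
 \cos\beta&\le\sqrt5-2.\label{eq:steep}
\end{align}

\begin{proposition}\label{prop:opp}
Let $\theta_1<\pi/2<\theta_2$. If \eqref{eq:spiral} or \eqref{eq:steep} holds,
then \eqref{eq:DR} is globally convergent.
\end{proposition}

Both conditions are sharp in the following sense.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] If $\sqrt5-2<\cos\beta<1$, then \eqref{eq:DR} has a non-convergent
solution for every sufficiently small $\alpha>0$.
\item[(ii)] For every large $n$ there is a pair $(\alpha_n,\beta_n)$ that gives
equality in \eqref{eq:spiral} and for which \eqref{eq:DR} has a solution of
minimal period $n+1$. Moreover, $\alpha_n\to0$ and $\beta_n^2/\alpha_n\to\pi$.
\end{enumerate}
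\end{proposition}

These propositions are proved in Appendices~\ref{app:opp} and~\ref{app:sharp}.

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Let $0<\theta_1\le\pi/2$ and $\theta_1<\theta_2<\pi$.
\begin{enumerate}
\item[(a)] If $\theta_2\le\pi/2$, then the following are equivalent: the
iteration \eqref{eq:DR} is globally convergent; it has no solution of minimal
period two; \eqref{eq:same} holds.
\item[(b)] If $\theta_2>\pi/2$ and \eqref{eq:spiral} or \eqref{eq:steep} holds,
then \eqref{eq:DR} is globally convergent.
\end{enumerate}
Whenever \eqref{eq:DR} is globally convergent, there are $C\ge1$ and a
$C$-Lipschitz Lyapunov function $V\colon\R^2\to\R_+$ with
\[
 d(\x,A\cap B)\le V(\x)\le C\,d(\x,A\cap B),\qquad
 \sup_{\y\in T_{A,B}\x}V(\y)\le\gamma V(\x),
\]
where $\gamma=\max\{|\cos\theta_1|,|\cos\theta_2|\}$. No smaller $\gamma$ is
possible.
\end{theorem}

\begin{proof}
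If $\theta_j=\pi/2$, then $T_j$ is constant with value $\p_j$. A solution then
either reaches $\p_j$ and stays there or never uses $T_j$, so it converges. If
this happens in (a), then $j=2$ and \eqref{eq:same} holds. The other cases of
(a) and (b) are Propositions~\ref{prop:same} and~\ref{prop:opp}.

The function $V$ comes from Proposition~\ref{prop:converse}. Solutions that
start near $\p_j$ satisfy $\omega(\x_n)=|\cos\theta_j|^n\omega(\x_0)$, so the
rate is optimal.
\end{proof}

We record some simpler forms of the conditions and compare them with
\eqref{eq:GR}.

\begin{corollary}\label{cor:simple}
\begin{enumerate}
\item[(i)] Condition \eqref{eq:same} holds if $\cos^2\theta_2<1/3$.
\item[(ii)] Condition \eqref{eq:spiral} holds if
$\alpha\ge\min\{\beta^2/\pi,\,0.15\}$.
\item[(iii)] A line of inclination $\theta$ gives global convergence for every
admissible choice of the other line if and only if $|\cos\theta|\le\sqrt5-2$.
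\item[(iv)] Every pair of angles covered by \cite[Theorem~5.3]{GR19} satisfies
the conditions of Theorem~\ref{thm:main}.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By the Cauchy--Schwarz inequality, the square of the left side of
\eqref{eq:same} is at most $\cos^2\theta_2\,(1+4\cot^2\theta_2)<1$.

(ii) As $-\log\cos^2\alpha\ge\alpha^2$, it suffices to show that
$-\log\cos^2\tau\le\alpha(\pi+\beta+\tau)$. We have $\tan\tau\le\sin\beta$.
Thus $-\log\cos^2\tau\le\tan^2\tau\le\beta^2$, which settles the case
$\alpha\ge\beta^2/\pi$. Also $\tau\le\min\{\beta,\pi/4\}$. So
$\pi+\beta+\tau\ge6\tau$, and convexity gives
$-\log\cos^2\tau\le\frac{4\log2}{\pi}\tau\le0.9\,\tau$. This settles the case
$\alpha\ge0.15$.

(iii) Combine (i), Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}(i).

(iv) For $\theta_2\le\pi/2$ this follows from the necessity of \eqref{eq:same}.
If $\theta_2>\pi/2$ and both \eqref{eq:spiral} and \eqref{eq:steep} fail, then
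$\alpha<0.15$ and $\cos\beta>0.236$. Neither angle is $\pi/2$, and
\eqref{eq:GR} fails because
\[
 \log(\cos^2\alpha)\log(\cos^2\beta)\le\tan^2\alpha\,\frac{\sin^2\beta}{\cos\beta}
 <0.1\sin^2\beta<\big(\log(1+\sin\beta)\big)^2.\qedhere
\]
\end{proof}

\begin{remark}
If both lines make an angle of at most $57^\circ$ with $B$, then
$(1+\sin\theta_j)|\cos\theta_j|\ge1$ for $j=1,2$, and \eqref{eq:GR} fails by
the inequality of arithmetic and geometric means. In contrast, both parts of
Theorem~\ref{thm:main} give convergence for some pairs of arbitrarily flat
lines.
\end{remark}

The argument of \cite[Appendix~B]{GR19} turns the Lyapunov function into a
robustness estimate.

\begin{corollary}
Suppose that \eqref{eq:DR} is globally convergent. Let $\eps>0$ satisfy
$(1+C\eps)^2\gamma<1$, and put $\sigma\coloneqq\eps\omega$. Then all solutions
of $\x_{n+1}\in(T_{A,B})_\sigma\x_n$ satisfy
\[
 d(\x_n,A\cap B)\le C\big((1+C\eps)^2\gamma\big)^n\,d(\x_0,A\cap B).
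\]
In particular, \eqref{eq:DR} is robustly $\kl$-stable with respect to
$(\omega,\omega)$.
\end{corollary}

\begin{proof}
On $B[\x,\sigma(\x)]$ we have $V\le V(\x)+C\eps\omega(\x)\le(1+C\eps)V(\x)$. A
perturbed step therefore multiplies $V$ by at most $(1+C\eps)^2\gamma$.
\end{proof}

This implies the stability property obtained in \cite{GR19}, where the initial
point is measured by the larger quantity $\max_j\|\x_0-\p_j\|$.

\section{Perspectives and Open Problems}\label{sec:open}

Theorem~\ref{thm:main} does not classify the pairs with $\theta_2>\pi/2$ for
which both \eqref{eq:spiral} and \eqref{eq:steep} fail. They lie in the set
where $\alpha<\min\{\beta^2/\pi,0.15\}$ and $\beta<76.4^\circ$, and
Proposition~\ref{prop:sharp} shows that many of them have non-convergent
solutions. The orbits of periods $58$ and $1410$ reported in \cite{GR19} belong
to this region. We do not know whether a failure of global convergence there is
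always accompanied by a periodic orbit.

It would also be useful to bound the constant $C$, which is obtained here by
compactness, and to find a Lyapunov function in closed form on the whole region
\eqref{eq:same}. Finally, one may ask whether orbits of period two are the only
obstruction for unions of more than two lines with positive slopes.

\section{Conclusions}\label{sec:concl}

For two lines whose slopes have the same sign, global convergence, robust
exponential stability and the absence of an orbit of period two are all
equivalent to one trigonometric inequality. For slopes of opposite sign,
stability can fail only in an explicit thin region, and its failure on parts of
that region has been proved.

\appendix

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

A \emph{chain} of length $n\ge0$ consists of points $\x_0,\dots,\x_n$ and
$\y_0,\dots,\y_{n-1}$ with $\x_{j+1}\in T\y_j$. Its \emph{errors} are
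$e_j\coloneqq\|\y_j-\x_j\|$. Put $G_0\coloneqq\omega(\x_0)$ and
$G_{j+1}\coloneqq\gamma(G_j+e_j)$. We claim that, for some $C\ge1$, all chains
satisfy
\begin{equation}\label{eq:iss}
 \omega(\x_n)\le CG_n=C\gamma^n\Big(\omega(\x_0)+\sum_{j<n}\gamma^{-j}e_j\Big).
\end{equation}
Since $\omega(T_j\x)\le\gamma(\omega(\x)+\|\p_1-\p_2\|)$, induction gives
\begin{equation}\label{eq:crude}
 \omega(\x_n)\le G_n+K,\qquad K\coloneqq\gamma\|\p_1-\p_2\|/(1-\gamma).
\end{equation}
Choose $r\in\,]0,1]$ such that $\omega(\y)\le\gamma\omega(\x)$ whenever
$\omega(\x)\le2r$ and $\y\in T\x$.

There are $N\in\Z_+$ and $0<\eps\le(1-\gamma)r$ such that every chain of length
$N$ with $\omega(\x_0)\le K+1$ and errors at most $\eps$ has
$\omega(\x_j)\le r$ for some $j$. Otherwise \eqref{eq:crude}, a diagonal
argument and the closedness of the graph of $T$ would produce a solution with
$\omega\ge r$ throughout. Note that $\omega(\x_j)\le r$ and $e_j\le\eps$ imply
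$\omega(\x_{j+1})\le r$.

We prove \eqref{eq:iss} with $C\coloneqq(K+1)/(\gamma^{N+1}\eps)$ by induction
on $n$, the case $n=0$ being clear. If $G_n\ge\gamma^{N+1}\eps$, it follows
from \eqref{eq:crude}. Otherwise $G_j+e_j<\eps$ for
$\max\{0,n-N-1\}\le j<n$. Then $\omega(\x_{n-1})\le r$: for $n>N$ by
\eqref{eq:crude} and the choice of $N$, and for $n\le N$ because
$\omega(\x_0)<\eps$. Hence
$\omega(\x_n)\le\gamma(\omega(\x_{n-1})+e_{n-1})\le CG_n$.

Now define
\[
 V(\x)\coloneqq\sup\Big\{\gamma^{-n}\omega(\x_n)-C\sum_{j<n}\gamma^{-j}e_j\Big\},
\]
the supremum being over all chains with $\x_0=\x$. The chain of length $0$
gives $V\ge\omega$, and \eqref{eq:iss} gives $V\le C\omega$. Moving $\x_0$
affects only $e_0$, or only $\omega(\x_0)$ if $n=0$, so $V$ is $C$-Lipschitz.
If $\y\in T\x$, then prefixing the error-free step from $\x$ to $\y$ to the
chains that start at $\y$ shows that $V(\x)\ge\gamma^{-1}V(\y)$. \qed

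\section{Proof of Proposition~\ref{prop:same}}\label{app:same}

We use the normal form with $\vartheta_j=\theta_j$. Here $\theta_1<\mu$,
$\delta<\mu<\theta_2$ and $2\delta<\theta_2$, so that $0<h_2<h_1$ and
$h_j<q_j$. Put
\[
 D\coloneqq k_1-k_2,\qquad r_j(z)\coloneqq|z-p_j|,\qquad
 x(z)+iy(z)\coloneqq e^{i\mu}z-i .
\]
Thus $x$ and $y$ are the coordinates along and across $B$. We have
$p_1-p_2=De^{-i\mu}$, and
\begin{equation}\label{eq:D}
 q_1-q_2=D\cos\mu,\qquad h_1+h_2=D\sin\mu,\qquad r_2^2-r_1^2=D(2x-k_1-k_2).
\end{equation}

\subsubsection*{Establishing the Necessity of \eqref{eq:same}}

By \eqref{eq:T}, the fixed point $z_1$ of $T_2T_1$ and its image $z_2=T_1z_1$
are
\[
 z_1=p_1\,\frac{2k_2+i}{k_1+k_2+i},\qquad z_2=p_2\,\frac{2k_1+i}{k_1+k_2+i}.
\]
So $\arg z_1=a_1-\delta$ and $\arg z_2=\delta-a_2$, where
\[
 a_1\coloneqq\arctan(k_1+k_2)-\arctan2k_2,\qquad
 a_2\coloneqq\arctan2k_1-\arctan(k_1+k_2).
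\]
By concavity, $0<a_2<a_1<\pi/2$. Moreover,
\[
 \tan a_1=\frac D{1+2k_2(k_1+k_2)},\qquad
 \tan\delta=\frac{\sin2\delta}{1+\cos2\delta}=\frac D{1+k_1k_2+1/(s_1s_2)}.
\]
Hence $a_1>\delta$ if and only if $k_1k_2+2k_2^2<1/(s_1s_2)$. In other words,
\begin{equation}\label{eq:z1}
 \eqref{eq:same}\iff\eta(z_1)>0 .
\end{equation}
If \eqref{eq:same} fails, then $0<a_2<a_1\le\delta$. So $z_1\in Q_4$ and $z_2$
is interior to $Q_1$, and these two points form an orbit of period two.

\subsubsection*{Itineraries}

From now on we assume \eqref{eq:same} and, aiming at a contradiction, fix a
non-convergent solution. It avoids the discs $B(p_1,h_1)$ and $B(p_2,h_2)$,
since they are interior to $Q_4$ and $Q_1$, respectively, and hence invariant.

By \eqref{eq:T} we have $\xi>0$ on $T_2Q_1$ and $\eta>0$ on $T_1Q_2$, and
$T_j0$ is interior to $Q_1$. Furthermore,
\begin{equation}\label{eq:x}
 x(T_1z)=c_1(\xi\cos\delta-\eta\sin\delta),\qquad
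 x(T_2z)=c_2(\xi\cos\delta+\eta\sin\delta).
\end{equation}
As $x\le0$ on $Q_2$ and $x\ge0$ on $Q_4$, it follows that $T_1Q_4$ misses $Q_2$
and $T_2Q_3$ misses $Q_4$. The only possible changes of label are therefore
\[
 1\to4,\qquad4\to1,\qquad4\to3,\qquad3\to2,\qquad3\to1,\qquad2\to1 .
\]
So the change $1\to4$ occurs infinitely often. Let $d_1,d_2,\dots$ be the
iterates with label $4$ whose predecessor has label $1$. By \eqref{eq:step},
they lie in the wedge
\[
 E\coloneqq\{\eta\le0\le\eta+t_2(\xi-q_2)\}\subseteq\{\xi\ge q_2\}.
\]
Likewise, an iterate with label $1$ whose predecessor has label $4$ lies in
\[
 F\coloneqq\{\eta+t_1(\xi-q_1)\le0\le\eta\}\subseteq\{\xi\le q_1\}.
\]
We use polar coordinates $z=p_1+r_1e^{i\psi}$. Since
$\im(e^{i\theta_2}(p_1-q_2))=c_1h_1$, the wedge $E$ is given by
\begin{equation}\label{eq:polar}
 r_1\sin\psi\le h_1,\qquad-r_1\sin(\psi+\theta_2)\le c_1h_1 .
\end{equation}
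Let $\Pi$ be the part of $E$ where $\pi/2\le\psi\le3\pi/2-\theta_2$, including
$p_1$. A point of $E$ lies outside $\Pi$ exactly when $r_1\cos\psi>0$ or
$r_1\cos(\psi+\theta_2)>0$.

\subsubsection*{Confinement to $\Pi$}

\begin{lemma}\label{lem:outside}
There is $\eps>0$ such that $r_2(d_{n+1})\le r_2(d_n)-\eps$ whenever
$d_n\notin\Pi$.
\end{lemma}

\begin{proof}
Write $d_n=p_1+Re^{i\psi}$ with $-\pi/2-\theta_2<\psi<\pi/2$. Let $a$ be the
first later iterate whose label is not $4$, so that $r_1(a)\le c_1R$.

Suppose first that $a$ has label $1$. Then $a\in F$, and so
$x(a)\le x(q_1)=k_1-h_1\sin\mu$. On the other hand,
\begin{align*}
 x(d_n)-k_1&=R\cos\psi\cos\mu-R\sin\psi\sin\mu\\
 &=R\cos(\psi+\theta_2)\cos\delta+R\sin(\psi+\theta_2)\sin\delta .
\end{align*}
By \eqref{eq:polar}, the first line is at least $-h_1\sin\mu$ if $\cos\psi>0$,
and so is the second if $\cos(\psi+\theta_2)>0$. Thus $x(a)\le x(d_n)$, and
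\eqref{eq:D} gives $r_2(a)\le r_2(d_n)$. Hence
\[
 r_2(d_{n+1})\le c_2r_2(d_n)\le r_2(d_n)-(1-c_2)h_2 .
\]

Suppose now that $a$ has label $3$. Then $R\ge r_1(a)\ge q_1$, so
$h_1/R\le\tan\delta\le\sin2\delta$. By \eqref{eq:polar},
$-\theta_2-2\delta\le\psi\le2\delta$, and therefore $|\psi+\mu|\le2\theta_2$.
It follows that
\begin{equation}\label{eq:far}
 r_2(d_n)=|D+Re^{i(\psi+\mu)}|\ge(D+R)\cos\frac{\psi+\mu}2\ge c_2(D+R).
\end{equation}
The set $\{r_1<c_2r_2\}$ is the open disc with center $p_1+k_2^2(p_1-p_2)$ and
radius $c_2D/s_2^2$. As $\cos\mu>c_2$, on this disc we have
\[
 \xi>q_1-Dc_2(1-c_2\cos\mu)/s_2^2>q_1-Dc_2>q_2>0 .
\]
So $a$ is not in the disc, that is, $c_2r_2(a)\le r_1(a)$. The first iterate
$a'$ after $a$ whose label is not $3$ thus has $r_2(a')\le c_1R$.

Let $a''$ be the first iterate after $a$ with label $1$. Either $a''=a'$, or
$a''$ is reached from $a'$ through iterates with label $2$. In the second case
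$x(a'')\le0$ by \eqref{eq:x}, and \eqref{eq:D} gives
$r_2(a'')\le r_1(a'')\le r_1(a')\le r_2(a')+D$. In both cases, by
\eqref{eq:far},
\[
 r_2(d_{n+1})\le c_2r_2(a'')\le c_2(c_1R+D)\le r_2(d_n)-c_2(1-c_1)q_1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inside}
Let $d_n\in\Pi$. Then the run of iterates with label $4$ that begins at $d_n$
stays in $\Pi$, and $\psi\ge\pi/2+\theta_1$ along it. Its last member $z$ is
followed by the label $1$, and $d_{n+1}=T_2^mT_1z\in\Pi$ for some $m\ge1$ with
$\theta_1+m\theta_2<\pi$.
\end{lemma}

\begin{proof}
Let $z\in\Pi$ be an iterate with label $4$. If $\psi<\pi/2+\theta_1$, then
$r_1(T_1z)=c_1r_1<r_1\sin\psi\le h_1$, which is excluded. So the angle
$\psi-\theta_1$ of $T_1z$ still lies in $[\pi/2,3\pi/2-\theta_2]$. The function
$-\sin(\psi+\theta_2)$ increases on this interval, so $T_1z$ satisfies the
second inequality in \eqref{eq:polar}. Hence $T_1z\in\Pi$ if $\eta(T_1z)\le0$.
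If $\eta(T_1z)\ge0$, then $\xi(T_1z)>\xi(z)\ge q_2$ by \eqref{eq:step}. In
both cases $\xi(T_1z)>0$, so the next label is $4$ or $1$. This proves the
claims about the run.

Let $z$ be its last member and $a\coloneqq T_1z\in F$. Then
$q_2<\xi(a)\le q_1$ and $0\le\eta(a)\le t_1D\cos\mu\le D\sin\mu$. With
\eqref{eq:D} this gives $r_2(a)\le D$, so $r_2(d_{n+1})\le c_2D$. The
half-planes $\{r_1\cos\psi>0\}$ and $\{r_1\cos(\psi+\theta_2)>0\}$ are at
distances $D\cos\mu$ and $D\cos\delta$ from $p_2$. Both exceed $c_2D$, and so
$d_{n+1}\in\Pi$.

Finally, $a-p_2=\lambda_1(z-T_1^{-1}p_2)$, and
$\xi(T_1^{-1}p_2)<q_2\le\xi(z)$ by \eqref{eq:step}. Together with
$\xi(a)>q_2$ this shows that $-\pi/2<\arg(a-p_2)<\pi/2-\theta_1$. No iterate
$u$ with label $1$ has $-\pi/2\le\arg(u-p_2)<-\pi/2+\theta_2$, for then
$r_2(T_2u)=c_2r_2(u)<h_2-\eta(u)\le h_2$. So the $m$ rotations by $-\theta_2$
that lead from $a$ to $d_{n+1}$ never take the argument below $-\pi/2$. Hence
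$m\theta_2<\pi-\theta_1$.
\end{proof}

\subsubsection*{An Auxiliary Lemma}

The next lemma extends the information in \eqref{eq:z1} from one application of
$T_2$ to several.

\begin{lemma}\label{lem:aux}
Let $m\ge1$, $\Theta\coloneqq\theta_1+m\theta_2<\pi$ and $S\coloneqq T_2^mT_1$.
If $\eta(z)\le0$ and $\eta(Sz)\le0$, then $\xi(Sz)<\xi(z)$.
\end{lemma}

\begin{proof}
Let $N\coloneqq(1+it_2)^m$, and let
$\Lambda\coloneqq\lambda_1\lambda_2^m=|\Lambda|e^{-i\Theta}$. Multiplying a
number in the closed upper half-plane by $1+it_j$ does not increase its real
part. Therefore $\re N\le1$ and $\re(1/\Lambda)\le1$, and the latter means
$\cos\Theta\le|\Lambda|$. Multiplying a number $u$ with $|u|\ge1$ by $1+it_2$
increases $|u|^2-t_2\im u$ by $t_2^2(|u|^2-\re u)\ge0$. Therefore
$|N|^2-t_2\im N\ge1$. For $\zeta\coloneqq1/(N-1)$ we obtain
\[
 \re\zeta\le0,\qquad\im\zeta\le0,\qquad
 1+2\re\zeta+t_2\im\zeta=\frac{|N|^2-1-t_2\im N}{|N-1|^2}\ge0 .
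\]
So $\zeta$ lies in the triangle with vertices $0$, $-\frac12$ and $-ik_2$. The
last vertex is the value of $\zeta$ for $m=1$.

Let $z^*$ be the fixed point of $S$ and $J\coloneqq T_1z^*-z^*$. Then
$z^*-p_2=\zeta J$ and $p_1-z^*=(1-ik_1)J$, whence
\[
 z^*=M(\zeta)\coloneqq p_2+De^{-i\mu}\frac{\zeta}{\zeta+1-ik_1}.
\]
The M\"obius map $M$ sends $\infty$ to $p_1$, which lies in the open lower
half-plane. So $\{\im M>0\}$ is a disc, and in particular convex. It contains
$0$, because $M(0)=p_2$. It contains $-ik_2$, by \eqref{eq:z1}. It contains
$-\frac12$, because
\[
 \im M(-\tfrac12)=h_2-\frac{D(2k_1\cos\mu-\sin\mu)}{1+4k_1^2},\qquad
 2k_1D\cos\mu=\frac{2c_1(c_1+c_2)}{s_1^2}\,h_2<4k_1^2h_2 .
\]
Hence $\eta(z^*)>0$. Now apply the identity
\[
 \re(\Lambda u-u)\sin\Theta
 =(|\Lambda|-\cos\Theta)\im u+(|\Lambda|^{-1}-\cos\Theta)\im(\Lambda u)
\]
to $u=z-z^*$, for which both $\im u$ and $\im(\Lambda u)$ are negative.
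\end{proof}

\subsubsection*{A Monotone Quantity}

Put $\ell\coloneqq h_1/\sin\mu$ and
\[
 U(z)\coloneqq r_1(z)^2+t_1\ell\,y(z).
\]
Up to an additive constant, $U(z)=|z-g|^2$, where
\[
 g\coloneqq p_1-\tfrac i2t_1\ell e^{-i\mu},\qquad
 \xi(g)=q_1-\tfrac12t_1h_1,\qquad\eta(g)<-h_1 .
\]

\begin{lemma}\label{lem:run}
The function $U$ does not decrease along the run in Lemma~\ref{lem:inside}.
\end{lemma}

\begin{proof}
Let $z$ and $T_1z=p_1+Re^{i\psi}$ belong to the run, so that
$\pi/2\le\psi\le3\pi/2-2\mu$. Put $\chi\coloneqq|\psi+\mu-\pi|\le\pi/2-\mu$.
Applying \eqref{eq:polar} to $T_1z$ and to $z$ gives $R\sin\psi\le h_1$ and
$-R\sin(\psi+2\mu)\le h_1$. One of these two inequalities reads
$R\sin(\mu+\chi)\le h_1$. Since $\sin\mu\le\sin(\mu+\chi)\cos\chi$, we get
$R\le\ell\cos\chi$. Therefore
\[
 U(T_1z)-U(z)=-t_1^2R^2-t_1^2\ell R\cos(\psi+\mu)=t_1^2R(\ell\cos\chi-R)\ge0 .\qedhere
\]
\end{proof}

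\begin{lemma}\label{lem:jump}
With $m$ and $S$ as in Lemma~\ref{lem:aux}, the set
\[
 \Delta_m\coloneqq\{z\colon\eta(z)\le0,\ \eta(T_1z)\ge0,\ \eta(Sz)\le0\}
\]
is compact, and $U(Sz)>U(z)$ for all $z\in\Delta_m$.
\end{lemma}

\begin{proof}
The first two constraints define the wedge with apex
$v\coloneqq T_1^{-1}q_1=q_1-t_1h_1$ and edge directions $-1$ and
$-e^{i\theta_1}$. Along these directions $\eta(Sz)$ grows at the positive rates
$|\Lambda|\sin\Theta$ and $|\Lambda|\sin m\theta_2$. So $\Delta_m$ is empty or
is a triangle, possibly reduced to a point. One vertex is $v$, and the other
two lie on the edges of the wedge and satisfy $\eta(Sz)=0$. The function
$U\circ S-U$ is concave because $|\Lambda|<1$, so it suffices to check the
vertices.

\emph{The vertices with $\eta(Sz)=0$.} At one of them $\eta(z)=0$. At the
other, $u\coloneqq T_1z$ is real, and
\[
 0=\eta(T_2^mu)=h_2(1-c_2^m\cos m\theta_2)-c_2^m(u-q_2)\sin m\theta_2
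\]
forces $u>q_2$. Then $\eta(z)=t_1(u-q_1)>-t_1D\cos\mu>-D\sin\mu>-2h_1$. So
$2\eta(g)<\eta(z)\le0$ at both vertices. Also $\xi(Sz)<\xi(z)\le v<\xi(g)$ by
Lemma~\ref{lem:aux}. Hence
\[
 U(Sz)-U(z)=\big(\xi(z)-\xi(Sz)\big)\big(2\xi(g)-\xi(z)-\xi(Sz)\big)
 -\eta(z)\big(\eta(z)-2\eta(g)\big)>0 .
\]

\emph{The vertex $v$ for $m=1$.} We have $U(v)=U(q_1)$, because $\xi(g)$ is the
midpoint of $v$ and $q_1$. Let $f\coloneqq T_2q_1$. From
$e^{i\mu}(f-p_1)=(c_2e^{-i\delta}\cos\delta-c_1)/s_1$ and
$(c_1-c_2)\cos\delta=(s_1+s_2)\sin\delta$ we find
\[
 r_1(f)^2=h_1^2\big(c_1^2+(s_1+s_2)^2\big),\qquad y(f)=-c_2h_1\cos\delta,
\]
while $r_1(q_1)=h_1$ and $y(q_1)=h_1\cos\mu$. Thus
\[
 U(f)-U(q_1)=h_1^2\Big(s_2(s_2+2s_1)-t_1\frac{\cos\mu+c_2\cos\delta}{\sin\mu}\Big).
\]
Condition \eqref{eq:same} says that
$\Gamma\coloneqq s_2(1-c_1c_2)-2s_1c_2^2>0$. Using
$2s_2\sin^2\mu=\Gamma+s_1(1+c_2^2)$ and $2\sin\mu\cos\delta=s_1+s_2$, we obtain
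\begin{align*}
 &2c_1h_1^{-2}\sin^2\mu\,\big(U(f)-U(q_1)\big)\\
 &\qquad=c_1(s_2+2s_1)\big(\Gamma+s_1(1+c_2^2)\big)-s_1(2s_1c_2+c_1s_2+c_2s_2)\\
 &\qquad=\Gamma\,(\sin2\delta+2s_1c_1)+2s_1^2(c_1-c_2)(1+c_2^2)>0 .
\end{align*}

\emph{The vertex $v$ for $m\ge2$.} Write $\lambda_2^{m-1}-1=-b_1-ib_2$, where
$b_1,b_2\ge0$. Since $f-q_1=-it_2(f-p_2)$,
\[
 Sv-f=(\lambda_2^{m-1}-1)(f-p_2)=b_1(p_2-f)+b_2k_2(f-q_1).
\]
The convexity of $U$ and $U(f)>U(q_1)$ give $\langle f-g,f-q_1\rangle>0$. As
$f-q_1$ is orthogonal to $f-p_2$, and $q_1-p_2\in Q_4$, we also have
\[
 \langle f-g,p_2-f\rangle=\langle g-q_1,f-p_2\rangle
 =-\tfrac12t_1\ell\,y(f)-h_1\im\big(\lambda_2(q_1-p_2)\big)>0 .
\]
So $\langle f-g,Sv-f\rangle\ge0$, and $U(Sv)\ge U(f)>U(v)$.
\end{proof}

\subsubsection*{Establishing the Sufficiency of \eqref{eq:same}}

By Lemma~\ref{lem:outside}, some $d_n$ lies in $\Pi$. By
Lemma~\ref{lem:inside} and its proof, all later ones lie in $\Pi\cap B[p_2,D]$.
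Only finitely many $m$ satisfy $\theta_1+m\theta_2<\pi$. Hence
Lemmas~\ref{lem:run} and~\ref{lem:jump} give an $\eps>0$ with
$U(d_{n+1})\ge U(d_n)+\eps$ for all large $n$. This is impossible for a bounded
sequence, and the proposition is proved. \qed

\section{Proof of Proposition~\ref{prop:opp}}\label{app:opp}

\subsubsection*{Reduction to a Half-Plane}

The normal form has $(\vartheta_1,\vartheta_2)=(-\alpha,\beta)$ or
$(-\beta,\alpha)$. The reflection $z\mapsto-\bar z$ conjugates these two
systems and exchanges the labels $\{1,4\}$ with $\{2,3\}$. In the first system
$\mu\ge0$. At an iterate $z\ne0$ with label $1$ or $4$, the three terms of
\[
 \xi(T_jz)=c_j^2\xi+c_js_j\eta+\sin\mu
\]
are then non-negative and not all zero, so all later labels are $1$ or $4$. If
there is no such iterate, all labels can be chosen in $\{2,3\}$.

It therefore suffices to exclude, in both systems, non-convergent solutions
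whose labels are all $1$ or $4$. Fix such a solution. It has both labels
infinitely often, and we may assume that it starts with label $1$. Write
$(\vartheta_1,\vartheta_2)=(-\phi,\theta)$. By \eqref{eq:step}, an iterate with
label $4$ that follows label $1$ lies in
\[
 E=\{\eta\le0\le\eta+t_2(\xi-q_2)\}.
\]
Since $t_1<0<\im p_1$, \eqref{eq:step} also shows that $\xi$ increases along a
run of label $4$. So $\xi\ge q_2$ at every iterate with label $4$.

\subsubsection*{A Spiral Coordinate}

Define
\[
 w\coloneqq\frac{i(z-p_2)}{h_2}=1-\frac\eta{h_2}+i\,\frac{\xi-q_2}{h_2},\qquad
 \kappa\coloneqq-\frac{\log\cos\theta}\theta,\qquad
 W(w)\coloneqq|w|e^{-\kappa\Arg w},
\]
with $W(0)\coloneqq0$. The map $T_2$ multiplies $w$ by $\lambda_2$. All
iterates have $|w|\ge1$, since $|w|<1$ would force label $1$ forever. At an
iterate with label $1$ we have $\Arg w\ge\theta$, since otherwise
$|\lambda_2w|<\re w\le1$. Consequently, the steps with $T_2$ leave $W(w)$
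unchanged.

At an iterate with label $4$ we have $\re w\ge1$ and $\im w\ge0$. From
$T_1p_2-p_2=(\lambda_1-\lambda_2)p_2$ and
$\lambda_1-\lambda_2=ie^{-2i\mu}\sin2\delta$, the map $T_1$ multiplies $w$ by
\begin{equation}\label{eq:rho}
 \rho=e^{i\phi}\Big(\cos\phi-\frac{2e^{-i\mu}\cos\delta}w\Big)
 =e^{-i\mu}\Big(i\sin\mu+e^{i\phi}\Big(1-\frac2w\Big)\cos\delta\Big).
\end{equation}
Here $1-2/w$ lies in the upper half of the closed unit disc, so $\rho$ lies in
\[
 H\coloneqq\{e^{-i\mu}(i\sin\mu+\ell e^{i\chi})\colon
 0\le\ell\le\cos\delta,\ \phi\le\chi\le\pi+\phi\}.
\]

We claim that $\Arg(\rho w)\ge\Arg w$ at such a step, so that
$W(\rho w)=W(\rho)W(w)$. Note that $\Arg w<\pi/2$. If $\phi\le\theta$, then
$\mu\ge0$ and \eqref{eq:rho} gives $\im(e^{-i\phi}\rho)\ge0$. So
$\Arg\rho\le\pi+\phi<3\pi/2$, and the claim follows. If $\phi>\theta$, then
$(\theta,\phi)=(\alpha,\beta)$, and we put $\nu\coloneqq-\mu=(\beta-\alpha)/2$.
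For $z\in E$ we have $-\alpha\le\arg z\le0$, and \eqref{eq:T} gives
\begin{equation}\label{eq:land}
 \eta(T_1z)>0,\qquad
 T_1z-p_2=e^{i\nu}(e^{i\delta}z\cos\beta-\cot\alpha),\qquad\im(e^{i\delta}z)>0 .
\end{equation}
So each run of label $4$ consists of a single point of $E$, and
$\pi/2+\nu<\Arg(\rho w)<3\pi/2+\nu$. This proves the claim.

The function $W$ is upper semicontinuous and $H$ is compact. If $W<1$ on $H$,
it follows that $W(w)\to0$ along the solution, which contradicts
$W(w)\ge e^{-2\pi\kappa}$. Hence we reach a contradiction once we show that
\begin{equation}\label{eq:goal}
 \log|\rho|<\kappa\Arg\rho\qquad\text{for all }\rho\in H\text{ with }|\rho|\ge1 .
\end{equation}

\subsubsection*{Establishing \eqref{eq:goal} for $\phi\le\theta$}

Let $\rho=re^{i\sigma}\in H$ with $r\ge1$ and $\sigma=\Arg\rho$. Then
$|\rho-ie^{-i\mu}\sin\mu|\le\cos\delta<\cos\mu$. Squaring and using
$\cos\sigma\le1$ gives
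\[
 (r^2-1)\cos^2\mu+(r-1)^2\sin^2\mu<r\sin2\mu\sin\sigma .
\]
Hence $2\log r\le r-1/r<2\sigma\tan\mu$. With $u\coloneqq\tan(\theta/2)$ we
have $\kappa\theta=\log\frac{1+u^2}{1-u^2}\ge2u^2\ge u\theta$. So
$\tan\mu\le u\le\kappa$, and \eqref{eq:goal} holds.

\subsubsection*{The Set $H$ for $\phi>\theta$}

From here on $(\theta,\phi)=(\alpha,\beta)$ and $\nu>0$. The points of $H$ with
$\chi\le\pi$ have $|\rho|^2\le\sin^2\nu+\cos^2\delta<1$. The remaining points
are of the form
\[
 \rho=-e^{i\nu}(i\sin\nu+\ell e^{i\sigma}),\qquad0\le\sigma\le\beta,
\]
and satisfy $\pi+\sigma<\Arg\rho<2\pi$. Their modulus increases with $\ell$ and
with $\sigma$, and their argument decreases with $\ell$. The largest modulus
occurs at $\ell=\cos\delta$, $\sigma=\beta$. This corresponds to $w=1$ in
\eqref{eq:rho}, and since $2e^{i\nu}\cos\delta=e^{i\beta}+e^{-i\alpha}$, the
point is
\begin{equation}\label{eq:rho0}
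 \rho_0=-e^{i\beta}\big(\cos\alpha+i(\sin\beta-\sin\alpha)\big)
 =\frac{\cos\alpha}{\cos\tau}\,e^{i(\pi+\beta+\tau)} .
\end{equation}
Condition \eqref{eq:spiral} says precisely that $\log|\rho_0|<\kappa\Arg\rho_0$.

\subsubsection*{Establishing \eqref{eq:goal} When \eqref{eq:spiral} Holds and
\eqref{eq:steep} Fails}

By the above we may take $\ell=\cos\delta$. The function
$\sigma\mapsto\log|\rho|-\kappa\Arg\rho$ is negative at $\sigma=0$, where
$|\rho|<1$, and at $\sigma=\beta$, by \eqref{eq:spiral}. Its derivative is
\[
 |\rho|^{-2}\cos\delta\,\big(\sin\nu\cos\sigma-\kappa(\cos\delta+\sin\nu\sin\sigma)\big).
\]
As $\cos\delta+\sin\nu<\sqrt2$, at a critical point we have
\[
 \kappa\Arg\rho\ge\frac{\sin\nu}{\sqrt2}\,(\pi+\sigma)\cos\sigma>\frac{\sin\nu}{\sqrt2}.
\]
For the last step use $\pi\cos1.2>1$ if $\sigma\le1.2$. If $\sigma>1.2$, use
$\cos\sigma\ge\cos\beta>0.236$ and $4.34\cdot0.236>1$. On the other hand,
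$\sin\beta-\sin\alpha=2\cos\delta\sin\nu\le\sin2\nu$, and
$\log(1+u^2)\le u\log2$ on $[0,1]$ by convexity. Therefore
\[
 \log|\rho|\le\log|\rho_0|\le\tfrac12\log(1+\sin^22\nu)\le\log2\cdot\sin\nu
 <\frac{\sin\nu}{\sqrt2}.
\]
So the function is negative at its critical points as well, and \eqref{eq:goal}
holds.

\subsubsection*{The Case When \eqref{eq:steep} Holds}

Here we show instead that the solution must leave the right half-plane. Each
step with $T_2$ multiplies $|w|$ by $\cos\alpha$, and $|w|\ge1$ throughout. So
some step $z^+=T_1z$, $z\in E$, has $|\rho|\ge1$. Then
$1\le|\rho_0|^2=1+\sin\beta\,(\sin\beta-2\sin\alpha)$, which gives
$\alpha<\pi/6$. Write $p_2-z^+=re^{i\psi}$, so that $r\ge|z-p_2|$. By
\eqref{eq:land} we may take $\nu-\pi<\psi<\nu$.

We first show that $\psi>0$. Since
$\re(e^{-i\delta}z)\le|z|\cos\delta\le\re(e^{i\delta}z)$, \eqref{eq:land}
yields
\[
 0\le r^2-|z-p_2|^2\le-|z|^2\sin^2\beta
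 +2|z|\cos\delta\,\frac{1-\cos\alpha\cos\beta}{\sin\alpha}-1 .
\]
From \eqref{eq:steep} and $\alpha<\pi/6$ we have $\cos\delta<0.79$,
$\sin^2\beta>0.94$, $\nu>23^\circ$ and
$\cos\beta\,(1-\cos\alpha\cos\beta)<0.19$. Hence
\[
 |z|\sin\alpha\cos\beta<\frac{2\cdot0.79\cdot0.19}{0.94}<0.32<\cos\alpha\sin\nu .
\]
By \eqref{eq:land}, $r\sin\psi\ge\cot\alpha\sin\nu-|z|\cos\beta>0$. Thus
$0<\psi<\nu$.

Let $n\coloneqq\lfloor\psi/\alpha\rfloor$. For $0\le j\le n$ the points
$T_2^jz^+=p_2-re^{i(\psi-j\alpha)}\cos^j\alpha$ have $\eta\ge\eta(z^+)>0$. They
are therefore consecutive iterates, all with label $1$. The concavity of
$\log\cos$ gives $\cos u\ge e^{-\kappa u}$ on $[0,\alpha]$, so
\begin{equation}\label{eq:exit}
 \xi(T_2^nz^+)=q_2-r\cos^n\alpha\,\cos(\psi-n\alpha)\le q_2-re^{-\kappa\nu}.
\end{equation}
Next,
\[
 2q_2\sin\delta=|T_1p_2-p_2|\le|z-p_2|\cos\beta+r\le2r\cos^2(\beta/2).
\]
Condition \eqref{eq:steep} is equivalent to $\cos^2(\beta/2)\le\sin(\beta/2)$.
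Put $\nu_0\coloneqq\pi/4-\alpha/2$, so that $\nu_0>\max\{\alpha,\nu\}$ and
$\delta<\pi/2-\nu_0$. Then
\[
 \log\frac r{q_2}\ge\log\frac{\sin\delta}{\sin(\beta/2)}\ge\frac\alpha2\cot\delta
 >\frac\alpha2\tan\nu_0\ge\frac{\nu_0}2\tan\alpha\ge\kappa\nu .
\]
The last two steps use the convexity of the tangent, which also gives
$\kappa\le\frac12\tan\alpha$. By \eqref{eq:exit}, $\xi(T_2^nz^+)<0$. This
contradicts label $1$ and completes the proof. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We use the normal form $(\vartheta_1,\vartheta_2)=(-\beta,\alpha)$.

\subsubsection*{Establishing (i)}

Put $c\coloneqq\cos(\beta/2)$ and $s\coloneqq\sin(\beta/2)$. The hypothesis
says that $s<c^2$. Scale the plane by $\sin\alpha$. As $\alpha\to0$ we then
have $p_2=c+is+O(\alpha)$ and $T_1z=e^{i\beta}z\cos\beta+O(\alpha)$.

For $u>0$, the point $e^{i\beta}u\cos\beta$ lies in the open first quadrant, on
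the circle about $c+is$ of radius $\sqrt{s^2+(c-u\cos\beta)^2}$. At $u=1/c$ we
have $c-u\cos\beta=s^2/c$, and the radius is $s/c\in\,]s,c[$. Choose a small
$\eps>0$ such that $c-u\cos\beta>0$ and the radius lies in $]s,c[$ whenever
$|u-1/c|\le\eps$. These circles lie in the open right half-plane. Followed
clockwise from $e^{i\beta}u\cos\beta$, each first meets the real axis,
transversally, at
\[
 2c-u\cos\beta=1/c-(u-1/c)\cos\beta .
\]

Let $Z\coloneqq\{|\xi-1/c|\le\eps,\ -\alpha\le\eta\le0\}\subseteq Q_4$, and let
$z\in Z$ and $u=\xi(z)$. Since $(\cos\alpha)^{2\pi/\alpha}=1-O(\alpha)$, the
points $T_2^jT_1z$ with $j\alpha\le2\pi$ follow the circular motion just
described with an error $O(\alpha)$, uniformly in $z$. Their steps are shorter
than $\alpha$. For small $\alpha$ they therefore stay in $Q_1$ until the first
one with $\eta\le0$. That point has $\eta\ge-\alpha$ and
$|\xi-1/c|\le\eps\cos\beta+O(\alpha)\le\eps$. So there is a solution that
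returns to $Z$ infinitely often, and it is non-convergent.

\subsubsection*{Establishing (ii)}

For large $n$ and $\alpha\in[\pi/n,4/n]$, define acute angles $\tau$ and
$\beta$ by
\[
 \cos\tau=\cos^{n+1}\alpha,\qquad\sin\beta=\sin\alpha+\cos\alpha\tan\tau .
\]
Both are continuous in $\alpha$ and of size $O(n^{-1/2})$. By the intermediate
value theorem, some $\alpha=\alpha_n$ satisfies $n\alpha=\pi+\beta+\tau$. Let
$\beta_n$ be the corresponding value of $\beta$. Then equality holds in
\eqref{eq:spiral}, and $\beta_n^2\sim\tau^2\sim n\alpha_n^2\sim\pi\alpha_n$.

By \eqref{eq:rho0}, $\rho_0=(1+i\tan\alpha)^n=\lambda_2^{-n}$. The point $w=1$
is $z=q_2\in Q_4$, and $T_1$ sends it to $w=\rho_0$. From there, $n$
applications of $T_2$ lead through the distinct points $w=(1+i\tan\alpha)^j$
back to $w=1$. These points have $\re w\le1$, because the real part does not
increase while $j\alpha\le\pi$ and is negative for $\pi\le j\alpha\le4$. They
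also have $\xi=h_2(\cot\delta+\im w)>0$ for large $n$, because $|w|\le2$ and
$\delta\to0$. So they lie in $Q_1$, and we have found a solution of minimal
period $n+1$. \qed

\end{document}
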